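\documentclass{article}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\MP}[1]{\mu^{\mathrm{MP}_{#1}}}

\title{Wishart processes: the mean-field limit from one differential inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kahn showed that the mean-field limit of the Wishart process is a rectangular free convolution with a Marchenko--Pastur law, provided that the ratio of the dimensions has a limit in $(0,1]$ and the initial empirical measure converges in probability to a non-random law. He deduced this from the theorem of Benaych-Georges on sums of rectangular random matrices. We give a short direct proof which uses no limit theorem for random matrices. Along an explicit real curve, the error between the trace of the resolvent and its predicted value is pulled back towards zero, up to a vanishing remainder. This gives the concentration and the limit together, with no moment assumption.
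\end{abstract}

\section{Introduction}

Fix $\kappa,\gamma\ge0$ and integers $1\le n\le m$. We consider the real $n\times m$ matrix process
\begin{equation}\label{eq:matrix}
dM_t=\kappa\,dW_t-\gamma M_t\,dt,
\end{equation}
where the entries of $W$ are independent Brownian motions, independent of $M_0$. Up to normalization, $\frac1mM_tM_t^*$ is the Wishart process of Bru \cite{Bru}. Call its eigenvalues $\lambda^{1,n}_t,\dots,\lambda^{n,n}_t$ and set
\begin{equation}\label{eq:empirical}
\nu^n_t=\frac1n\sum_{i=1}^n\delta_{\lambda^{i,n}_t},\qquad \mu^n_t=\sqrt{\nu^n_t}.
\end{equation}
Here $\sqrt\nu$ is the symmetric law on $\mathbb R$ whose image under $v\mapsto v^2$ is $\nu$. We write $e^{-\gamma t}\mu$ for the image of $\mu$ under $v\mapsto e^{-\gamma t}v$, and $\boxplus_\alpha$ for the rectangular free convolution, which is recalled in Section \ref{sect:tools}. For $\alpha\in(0,1]$ and $\sigma>0$, the Marchenko--Pastur law $\MP{\alpha,\sigma}$ has density
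\[
\frac{\sqrt{(a_+-x)(x-a_-)}}{2\pi\alpha\sigma^2x}\quad\text{on }[a_-,a_+],\qquad a_\pm=\sigma^2(1\pm\sqrt\alpha)^2,
\]
and $\MP{\alpha,0}=\delta_0$. Our purpose is to give an elementary proof of the main result of \cite{Kahn}.

\begin{theorem}[Mean-field limit, {\cite[Theorem 1.1]{Kahn}}]\label{th:main}
Let $n,m\to\infty$ with $n\le m$ and $n/m\to\alpha\in(0,1]$. Suppose that $\mu^n_0$ tends weakly in probability to a non-random probability measure $\mu_0$. Then for each $t\ge0$, weakly in probability,
\[
\mu^n_t\longrightarrow\mu_t:=(e^{-\gamma t}\mu_0)\boxplus_\alpha\sqrt{\MP{\alpha,\sigma_t}},
\qquad
\sigma_t^2=\begin{cases}\frac{\kappa^2}{2\gamma}(1-e^{-2\gamma t})&\text{if }\gamma>0,\\ \kappa^2t&\text{if }\gamma=0.\end{cases}
\]
If $\gamma>0$, then $\mu_t\to\sqrt{\MP{\alpha,\sigma_\infty}}$ weakly as $t\to\infty$, where $\sigma_\infty^2=\kappa^2/(2\gamma)$.
\end{theorem}

The following consequence appears in \cite[Theorem 1.2]{Kahn} for integrable initial eigenvalues.

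\begin{corollary}[Exchange of the limits]\label{cor:exchange}
In the setting of Theorem \ref{th:main}, let $\gamma>0$. Then, for convergence in law of random measures,
\[
\lim_{n\to\infty}\lim_{t\to\infty}\nu^n_t=\lim_{t\to\infty}\lim_{n\to\infty}\nu^n_t=\MP{\alpha,\sigma_\infty}.
\]
\end{corollary}

\paragraph{}
Three routes to this limit are known to us. Kahn combines the Marchenko--Pastur theorem with \cite[Theorem 3.13]{BG}, which treats sums with any bi-unitarily invariant matrix. The work is then done by that theorem. Its proof goes through asymptotic freeness with amalgamation, rectangular cumulants, and a reduction of unbounded laws to bounded ones.

The second route regards $M_t$ as an information-plus-noise matrix. Dozier and Silverstein \cite{DS} obtained a fixed point equation for the limiting Cauchy--Stieltjes transform, for general i.i.d.\ noise. For Gaussian noise, one can derive an approximate equation by integration by parts, bound the variances of the traces that appear, and prove that the equation is stable; see Groux \cite[Section 2]{Groux}. Recognizing a free convolution in the solution is a further step \cite{RD,BG2}.

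The third route starts from the singular SDE of the eigenvalues, as Rogers and Shi \cite{RS} did for Dyson's model. One proves tightness of the measure-valued paths and uniqueness for the limiting equation \cite{MP}, or follows all the moments \cite{VW}, or proves a large deviation principle \cite{GH}. These results put moment conditions on the initial data.

Our proof uses the method of characteristics, whose role in random matrix theory goes back to Pastur \cite{Pastur}. The characteristics of the limiting Wishart equation were computed in \cite{BNW,FG}. The idea of applying It\^o's formula along characteristics at finite $n$ is taken from work on local laws, notably by Huang and Landon \cite{HL} and by von Soosten and Warzel \cite{vSW}; these are the arguments closest to ours. Characteristics on the negative half-line are used in \cite{LDNR} to prove uniqueness for a different limiting equation. Our identity \eqref{eq:burgers} has a counterpart for roots of polynomials in \cite[Proposition 3.7]{CM}.

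\paragraph{}
What this note adds is a choice of variables in which the error has a drift of the right sign. We follow the trace of $(I-zXX^*)^{-1}$, for real $z<0$, along a curve on which the argument of the rectangular R-transform stays fixed. Up to a remainder of size $|n/m-\alpha|+1/m$, the drift of the error is then a nonpositive multiple of the error itself, see \eqref{eq:sign}. One application of It\^o's formula to the squared error therefore replaces both the variance bounds and the stability or uniqueness argument. The estimate holds uniformly over all matrices, so nothing has to be truncated. Its conclusion is already the additivity of the R-transform, so no separate identification is needed. Besides It\^o's formula, we use only standard facts on weak convergence and Stieltjes inversion, and the Cauchy--Stieltjes transform of the density above.

\paragraph{}
Sections \ref{sect:complex} and \ref{sect:general} state two variants that the same argument yields; Theorem \ref{th:main} does not depend on them. Section \ref{sect:tools} recalls the rectangular R-transform and proves a continuity lemma. Section \ref{sect:proofs} contains the main estimate and the proofs of the theorems.

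\section{The complex case}\label{sect:complex}

Let $M_0$ be complex, let the entries of $W$ have independent standard Brownian motions as real and imaginary parts, and read $*$ as the conjugate transpose.

\begin{theorem}[Complex entries, {\cite[Theorem 2.1]{Kahn}}]\label{th:complex}
Under the assumptions of Theorem \ref{th:main}, its conclusions hold for this process with $2\kappa^2$ in place of $\kappa^2$.
\end{theorem}

\section{Extension to general Wishart processes}\label{sect:general}

For $\beta_1,\beta_2>0$ and independent Brownian motions $B^1,\dots,B^n$, consider the particle system
\begin{equation}\label{eq:general}
d\lambda^i_t=\frac{2\kappa}{\sqrt m}\sqrt{\lambda^i_t}\,dB^i_t-2\gamma\lambda^i_t\,dt
+\beta_1\kappa^2\Bigl(1+\frac{\beta_2}{m}\sum_{j\ne i}\frac{\lambda^i_t+\lambda^j_t}{\lambda^i_t-\lambda^j_t}\Bigr)dt,\qquad 1\le i\le n.
\end{equation}
The particles are required to be nonnegative, and distinct for almost every $t$.

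\begin{theorem}[General Wishart processes]\label{th:general}
Let $n/m\to\alpha\in(0,1]$ with $\beta_2\alpha\le1$. Suppose that for each $n$ a solution of \eqref{eq:general} is given on $[0,\infty)$, and define $\mu^n_t$ from it as in \eqref{eq:empirical}. If $\mu^n_0$ tends weakly in probability to a non-random probability measure $\mu_0$, then the conclusions of Theorem \ref{th:main} hold with $\beta_2\alpha$ in place of $\alpha$ and $\beta_1\kappa^2$ in place of $\kappa^2$.
\end{theorem}

In \cite[Section 3]{Kahn} this is proved under two more assumptions: the initial eighth moments are bounded, and the limiting initial law has a characteristic function analytic near the origin.

\section{Tools}\label{sect:tools}

\subsection{The rectangular R-transform on the negative half-line}

Throughout,
\[
T(x)=(1+x)(1+\alpha x),\qquad D=z\,\partial_z,
\]
and ``near $0^-$'' means on some interval $(-\varepsilon,0)$. For a symmetric probability measure $\mu$ and $z<0$, let
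\[
\psi_\mu(z)=\int\Bigl(\frac1{1-zv^2}-1\Bigr)\mu(dv).
\]
The function $q=(1-zv^2)^{-1}$ takes values in $(0,1]$, with $Dq=q^2-q$ and $D^2q=(2q-1)(q^2-q)$. Hence
\begin{equation}\label{eq:bounds}
-1\le\psi_\mu\le0,\qquad-\tfrac14\le D\psi_\mu\le0,\qquad|D^2\psi_\mu|\le\tfrac14 .
\end{equation}
By dominated convergence, $\psi_\mu$ and $D\psi_\mu$ tend to $0$ as $z\uparrow0$. Thus $H_\mu(z)=zT(\psi_\mu(z))$ satisfies $H_\mu(0^-)=0$ and $H_\mu'(0^-)=1$, and is invertible near $0^-$. The rectangular R-transform of $\mu$ is
\[
C_\mu=\psi_\mu\circ H_\mu^{-1}.
\]
This is the usual expression $U(w/H_\mu^{-1}(w)-1)$, in which $U$ is the local inverse of $T-1$ at $0$. Directly from the definition, a function $c$ with $c(0^-)=0$ equals $C_\mu$ near $0^-$ if and only if
\begin{equation}\label{eq:C}
\psi_\mu\Bigl(\frac{w}{T(c(w))}\Bigr)=c(w)
\end{equation}
for $w$ near $0^-$.

The convolution $\mu\boxplus_\alpha\mu'$ is the unique symmetric probability measure whose rectangular R-transform is $C_\mu+C_{\mu'}$ near $0^-$ \cite[Section 3]{BG}. We use this only as the meaning of the symbol $\boxplus_\alpha$. For the measures in Theorem \ref{th:main}, existence and uniqueness will follow from our proof.

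We need two examples. First, $\psi_{e^{-\gamma t}\mu}(z)=\psi_\mu(e^{-2\gamma t}z)$, so \eqref{eq:C} gives $C_{e^{-\gamma t}\mu}(w)=C_\mu(e^{-2\gamma t}w)$. Second, the classical evaluation of the integral $G(\zeta)=\int(\zeta-x)^{-1}\MP{\alpha,\sigma}(dx)$, see \cite[Lemma 3.11]{BS}, shows that off the support
\[
\alpha\sigma^2\zeta G^2-\bigl(\zeta-(1-\alpha)\sigma^2\bigr)G+1=0 .
\]
For $\mu=\sqrt{\MP{\alpha,\sigma}}$ we have $G(1/z)=z(1+\psi_\mu(z))$, and this equation becomes $\psi_\mu=\sigma^2H_\mu$. Hence $C_\mu(w)=\sigma^2w$. The measure $\mu_t$ of Theorem \ref{th:main} is therefore the one with rectangular R-transform
\begin{equation}\label{eq:K}
K_t(w)=C_{\mu_0}(e^{-2\gamma t}w)+\sigma_t^2w .
\end{equation}

\subsection{A continuity lemma}

The next statement is the usual continuity theorem for Cauchy--Stieltjes transforms, written in the variable $w$.

\begin{lemma}\label{lem:cont}
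Let $c:(-\varepsilon,0)\to[-\frac12,0]$ be continuous with $c(0^-)=0$. Let $\eta_k$ be random symmetric probability measures such that $\psi_{\eta_k}(w/T(c(w)))\to c(w)$ in probability for each $w\in(-\varepsilon,0)$. Then exactly one symmetric probability measure $\mu$ has $C_\mu=c$ near $0^-$. It satisfies \eqref{eq:C} on all of $(-\varepsilon,0)$, and $\eta_k\to\mu$ weakly in probability.
\end{lemma}

\begin{proof}
Work in the compact space of symmetric probability measures on $[-\infty,\infty]$. Giving the integrand of $\psi_\mu(z)$ the value $-1$ at $\pm\infty$ makes $\mu\mapsto\psi_\mu(z)$ continuous on this space. At most one of its elements satisfies \eqref{eq:C} near $0^-$. Indeed, the points $w/T(c(w))$ cover an interval, and the values of $\psi_\mu$ on an interval determine $\mu$, by analytic continuation and Stieltjes inversion for the law of $v^2$.

Any subsequence has a further subsequence along which, almost surely, the assumed convergence holds for all rational $w$. Every accumulation point of the latter satisfies \eqref{eq:C} for rational $w$, hence on all of $(-\varepsilon,0)$. So a solution $\mu$ exists, and the further subsequence tends to it almost surely. Letting $w\uparrow0$ in \eqref{eq:C} gives $\mu(\{\pm\infty\})=0$, so the convergence is weak convergence on $\mathbb R$.
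\end{proof}

\section{Proofs}\label{sect:proofs}

For a real $n\times m$ matrix $X$ and $z<0$, put
\[
Q=(I-zXX^*)^{-1},\qquad\psi(X,z)=\frac1n\Tr Q-1 .
\]
This is $\psi_\mu(z)$ for the symmetrized law $\mu$ of the singular values of $X$, so \eqref{eq:bounds} applies to it. Formula \eqref{eq:K} predicts that noise of variance $s/m$ adds $sw$ to the R-transform at $w$. We insert this prediction in \eqref{eq:C} and bound the difference of the two sides.

\begin{proposition}[Main estimate]\label{prop:main}
Let $X_s=A+B_s/\sqrt m$, where $A$ is any random real $n\times m$ matrix and $B$ is a matrix of independent Brownian motions, independent of $A$. Let $\alpha\in(0,1]$, $w\in[-\frac14,0)$, $c_0\in\mathbb R$ and $S\ge0$. Suppose that $c_s=c_0+sw$ lies in $[-\frac12,0]$ for $0\le s\le S$, and set
\[
z_s=\frac{w}{T(c_s)},\qquad u(s,X)=\psi(X,z_s)-c_s,\qquad\delta=\Bigl|\frac nm-\alpha\Bigr|+\frac1m .
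\]
Then
\[
\mathbb E\bigl[u(S,X_S)^2\bigr]\le\mathbb E\bigl[u(0,A)^2\bigr]+2S\delta .
\]
\end{proposition}

\begin{proof}
The generator of $X_s$ is $\mathcal L=\frac1{2m}\sum_{i,j}\partial_{ij}^2$, where $\partial_{ij}=\partial/\partial X_{ij}$. With $E_{ij}$ the matrix units, we have
\[
zXX^*Q=Q-I,\qquad DQ=Q^2-Q,\qquad\partial_{ij}Q=zQ(E_{ij}X^*+XE_{ij}^*)Q .
\]

\emph{Step 1: computing $\mathcal L\psi$.} The function $F=\frac1n\log\det Q$ satisfies $DF=\psi$ and
\[
\partial_{ij}F=\frac{2z}n(QX)_{ij},\qquad
\partial_{ij}^2F=\frac{2z}n\Bigl(Q_{ii}+zQ_{ii}(X^*QX)_{jj}+z(QX)_{ij}^2\Bigr).
\]
Sum over $i,j$, using $\Tr Q=n(1+\psi)$, $z\Tr(X^*QX)=n\psi$ and $z\Tr(QXX^*Q)=nD\psi$. This gives
\begin{equation}\label{eq:LF}
\mathcal LF=z(1+\psi)\Bigl(1+\frac nm\psi\Bigr)+\frac zmD\psi .
\end{equation}
The right side is $zT(\psi)+zR$ with $R=(\frac nm-\alpha)\psi(1+\psi)+\frac1mD\psi$. By \eqref{eq:bounds}, both $|R|$ and $|DR|$ are at most $\delta/4$. Applying $D$, which commutes with $\mathcal L$, we get
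\begin{equation}\label{eq:burgers}
\mathcal L\psi=zT(\psi)+zT'(\psi)D\psi+z(R+DR).
\end{equation}

\emph{Step 2: the sign.} Write $c=c_s$ and $z=z_s$. Since $T(c)\ge\frac14$, we have $-1\le z<0$. Moreover $\dot c=w=zT(c)$ and $\dot z=-z^2T'(c)$, so
\[
\partial_su=-zT(c)-zT'(c)D\psi .
\]
Add this to \eqref{eq:burgers}. As $T$ is quadratic, $u=\psi-c$ factors out:
\begin{equation}\label{eq:sign}
(\partial_s+\mathcal L)u=z\bigl[1+\alpha(1+\psi+c+2D\psi)\bigr]\,u+z(R+DR).
\end{equation}
We have $1+\psi\ge0$, $c\ge-\frac12$ and $2D\psi\ge-\frac12$, so the bracket is at least $1-\alpha\ge0$. The coefficient of $u$ is therefore nonpositive. Since $|u|\le1$, it follows that $2u\,(\partial_s+\mathcal L)u\le\delta$.

\emph{Step 3: It\^o's formula.} From $\partial_{ij}u=\frac{2z}n(Q^2X)_{ij}$ and $0\le Q\le I$ we obtain
\begin{equation}\label{eq:grad}
\mathcal L(u^2)-2u\,\mathcal Lu=\frac1m\sum_{i,j}(\partial_{ij}u)^2=\frac{4|z|}{mn^2}\Tr\bigl(Q^3(I-Q)\bigr)\le\frac1{nm}\le\delta .
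\end{equation}
Hence
\[
(\partial_s+\mathcal L)(u^2)\le2\delta\qquad\text{for all $X$ and all $s\in[0,S]$.}
\]
Apply It\^o's formula to $u(s,X_s)^2$ and take expectations. The stochastic integral has mean zero, because $u$ and its gradient are bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $t\ge0$. The solution of \eqref{eq:matrix} is $M_t=e^{-\gamma t}M_0+\kappa\int_0^te^{-\gamma(t-r)}dW_r$. So $M_t/\sqrt m$ has the law of $X_S$, with $A=e^{-\gamma t}M_0/\sqrt m$ and $S=\sigma_t^2$.

Choose $\varepsilon\in(0,\frac14]$ such that $\varepsilon\sigma_t^2\le\frac14$ and $C_{\mu_0}$ is defined on $(-\varepsilon,0)$ with values in $[-\frac14,0]$. For $w\in(-\varepsilon,0)$, Proposition \ref{prop:main} applies with $c_0=C_{\mu_0}(e^{-2\gamma t}w)$, and then $c_S=K_t(w)$. By \eqref{eq:C} for $\mu_0$ at the point $e^{-2\gamma t}w$,
\[
u(0,A)=\psi_{\mu^n_0}(e^{-2\gamma t}z_0)-\psi_{\mu_0}(e^{-2\gamma t}z_0).
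\]
This variable is bounded and tends to $0$ in probability, hence in $L^2$. Since $\delta\to0$, the proposition gives
\[
\psi_{\mu^n_t}\Bigl(\frac w{T(K_t(w))}\Bigr)\longrightarrow K_t(w)\quad\text{in }L^2 .
\]
By Lemma \ref{lem:cont}, $\mu^n_t$ tends weakly in probability to the measure with rectangular R-transform $K_t$, which is $\mu_t$.

Now let $\gamma>0$. As $\sigma_t\le\sigma_\infty$, one $\varepsilon$ serves for all $t$, and $K_t(w)\to\sigma_\infty^2w$ as $t\to\infty$. The lemma also showed that $\mu_t$ and $K_t$ satisfy \eqref{eq:C} on $(-\varepsilon,0)$. Together with $|D\psi_{\mu_t}|\le\frac14$, this gives
\[
\Bigl|\psi_{\mu_t}\Bigl(\frac w{T(\sigma_\infty^2w)}\Bigr)-K_t(w)\Bigr|\le\frac14\Bigl|\log\frac{T(K_t(w))}{T(\sigma_\infty^2w)}\Bigr|\longrightarrow0 .
\]
Lemma \ref{lem:cont} with $c(w)=\sigma_\infty^2w$, applied along any sequence $t_k\to\infty$, yields $\mu_t\to\sqrt{\MP{\alpha,\sigma_\infty}}$.
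\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exchange}]
For fixed $n$, the formula for $M_t$ shows that it tends in law to $\sigma_\infty W_1$. This matrix is the value at time $1$ of \eqref{eq:matrix} started from $0$, with $(\kappa,\gamma)$ replaced by $(\sigma_\infty,0)$. Since $C_{\delta_0}=0$, both iterated limits follow from Theorem \ref{th:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:complex}]
Take $X_s=A+B_s/\sqrt{2m}$ with $B$ complex, and $S=2\sigma_t^2$. In Wirtinger derivatives, $\mathcal L=\frac1m\sum_{i,j}\partial_{ij}\bar\partial_{ij}$, and
\[
\bar\partial_{ij}F=\frac zn(QX)_{ij},\qquad\partial_{ij}\bar\partial_{ij}F=\frac zn\bigl(Q_{ii}+zQ_{ii}(X^*QX)_{jj}\bigr).
\]
So \eqref{eq:LF} holds without its last term. The left side of \eqref{eq:grad} becomes $\frac2m\sum_{i,j}|\frac zn(Q^2X)_{ij}|^2\le\frac1{2nm}$. The rest of the argument is unchanged.
\end{proof}

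\begin{proof}[Proof of Theorem \ref{th:general}]
Define $T$ with $\beta_2\alpha$ in place of $\alpha$, and fix $t$. For $0\le r\le t$, put
\[
\Lambda_r=e^{-2\gamma(t-r)}(\lambda^1_r,\dots,\lambda^n_r),\qquad s(r)=\beta_1\kappa^2\int_0^re^{-2\gamma(t-r')}dr' .
\]
By It\^o's formula, for smooth $f$ the process $f(s(r),\Lambda_r)$ has drift $s'(r)(\partial_s+\mathcal L)f$, where now
\[
\mathcal L=\sum_i\Bigl[\frac{2\lambda_i}{\beta_1m}\partial_i^2+\Bigl(1+\frac{\beta_2}m\sum_{j\ne i}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}\Bigr)\partial_i\Bigr].
\]
Let $q_i=(1-z\lambda_i)^{-1}$, $F=\frac1n\sum_i\log q_i$ and $\psi=DF=\frac1n\sum_i(q_i-1)$. Then
\[
\partial_iF=\frac znq_i,\qquad\lambda_i\partial_i^2F=\frac zn(q_i^2-q_i),\qquad
\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}(q_i-q_j)=(q_i-1)q_j+(q_j-1)q_i .
\]
Pairing the terms $(i,j)$ and $(j,i)$, we find in place of \eqref{eq:LF}
\[
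\mathcal LF=z(1+\psi)\Bigl(1+\beta_2\frac nm\psi\Bigr)+\Bigl(\frac2{\beta_1}-\beta_2\Bigr)\frac zmD\psi .
\]
The left side of \eqref{eq:grad} becomes $\frac{4|z|}{\beta_1mn^2}\sum_iq_i^3(1-q_i)\le\frac1{\beta_1nm}$. Since $\beta_2\alpha\le1$, the bracket in \eqref{eq:sign} is still nonnegative. The estimate of Proposition \ref{prop:main} therefore holds between $\Lambda_0$ and $\Lambda_t$, with $S=s(t)=\beta_1\sigma_t^2$ and with $\delta$ multiplied by a constant depending only on $\beta_1$ and $\beta_2$. We conclude as for Theorem \ref{th:main}.
\end{proof}

\end{document}
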